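\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\hat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Keeping Data Local in\\ Decentralized Optimization of Pairwise Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip algorithms for pairwise objectives send raw observations through the network, because a loss can be computed only where its two arguments meet. We determine what is lost if the observations stay where they are. Suppose that $n$ observations are spread at random over $m$ nodes, which may exchange anything except observations. The objective can then be \emph{evaluated} at a fixed parameter with error of order $\sqrt m/n$. We prove that the minimax error for \emph{minimizing} it, over convex Lipschitz losses in arbitrary dimension, is of exact order $m^{1/4}/n^{3/4}$. This is polynomially better than the rate $n^{-1/2}$ given by classical stability arguments, and polynomially worse than evaluation. We also obtain the exact rates for smooth and for strongly convex problems. The gap with evaluation opens when the condition number exceeds $n$. Finally, we show that closing this gap requires an exchange budget per node proportional to the size of the local sample, whatever the network and the propagation scheme, and that a doubly logarithmic number of reshuffles is enough.
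\end{abstract}

\section{Introduction}

Ranking, metric learning and AUC maximization all lead to objectives of the form
\begin{equation}\label{eq:F}
F(\theta)=\frac1{n^2}\sum_{1\le i,j\le n}f(\theta;x_i,x_j).
\end{equation}
When the observations $x_i$ are distributed over a network, most terms of this sum involve two different nodes. Gossip methods for separable problems \citep{boyd2006,duchi2012} therefore do not apply directly.

The standard remedy is to let the observations travel. \citet{pelckmans2009} and \citet{colin2015} swap them between neighbors in order to evaluate \eqref{eq:F} at a fixed $\theta$. \citet{colin2016} combine these swaps with dual averaging in order to minimize \eqref{eq:F}, with one or several observations per node. Their guarantee contains a bias term, which \citet{colin2026} later showed to vanish as the observations mix. These methods have a clear drawback: each node hands out its raw data, although keeping data local is often the reason for decentralizing.

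In this paper, we ask how much accuracy this exchange buys. If the data are allocated adversarially, the pairs within nodes may say nothing about the other pairs. We therefore consider a random allocation to $m$ nodes, with $k=n/m$ observations per node on average. For evaluation the answer is known. The local pairs form an incomplete $U$-statistic \citep{blom1976,clemencon2016} with error of order $(nk)^{-1/2}$, as if these $nk$ pairs were independent. \citet{vogel2019} study this variance, and the effect of reshuffling on it, in detail. For optimization, they point to uniform deviation bounds, which need a class of limited complexity. Such bounds fail for general convex losses in high dimension \citep{shalev2010,feldman2016}. Stability arguments \citep{bousquet2002,lei2020} do not depend on the dimension, but they give the rate $n^{-1/2}$, which does not improve with $k$. To our knowledge, the true rate had not been located between $(nk)^{-1/2}$ and $n^{-1/2}$.

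Our contributions are the following.
\begin{itemize}
\item Without data exchange, the minimax error for convex Lipschitz losses is of exact order
\[
n^{-1/2}k^{-1/4}=m^{1/4}\,n^{-3/4}.
\]
It is attained by minimizing a surrogate that is separable across nodes. The lower bound holds even with unlimited computation and unlimited communication of models and gradients.
\item For $\beta$-smooth losses and a $\lambda$-strongly convex regularizer, the exact order is
\[
\frac1{\lambda nk}\Big(1+\min\Big\{\sqrt k,\ \frac{\beta}{\lambda n}\Big\}\Big).
\]
We also give the exact rate for smooth losses without strong convexity.
\item If each node sends or receives at most $K\ll k$ observations, the error is still at least of order $n^{-1/2}(kK)^{-1/4}$. Optimizing as accurately as one can evaluate for free thus requires $K=\Omega(k)$. Conversely, $O(\log\log k)$ reshuffles suffice.
\end{itemize}

The upper bound follows the general route from average stability to generalization \citep{shalev2010}. Its new ingredient is an inequality showing that the \emph{total influence} of the allocation on the solution of a nonlinear, possibly very ill-conditioned problem is no larger than it can be for linear losses. The proof uses the decomposition of \citet{hoeffding1948} and \citet{efron1981}. Our lower bounds use random rotations, a classical device in oracle complexity \citep[see, e.g.,][]{woodworth2016}. They also use a loss that penalizes sampling noise, as do the lower bounds of \citet{feldman2016} and \citet{amir2021} against particular algorithms. Here the pairwise structure lets us defeat all algorithms. The lower bounds of \citet{arjevani2015} and \citet{colin2026} are of a different kind, since they concern time or communication and vanish when these are unlimited.

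Section~\ref{sec:prelim} states the problem and reviews evaluation from local pairs. Section~\ref{sec:main} presents the algorithm and the rates, and Section~\ref{sec:conclusion} concludes. Complete proofs are given in the supplementary material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}

We write $[p]=\{1,\dots,p\}$, and $\mathbb I_{\{A\}}$ for the indicator of an event $A$. All norms are Euclidean, including those of matrices and of tuples of vectors. The relations $\gtrsim$ and $\asymp$ hide universal constants only. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The value $\beta=\infty$ means that no smoothness is assumed.

\subsection{Problem Statement}

Let $f_{ij}=f(\cdot\,;x_i,x_j)$. We assume that each $f_{ij}:\R^d\to\R$ is convex, $L$-Lipschitz and $\beta$-smooth, with $\beta\in(0,\infty]$. Given a proper closed convex regularizer $\psi$, the problem is
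\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ R(\theta)=F(\theta)+\psi(\theta).
\end{equation}
The network has $m$ nodes, with $2\le m\le n$, and we set $k=n/m$. Observation $i$ starts at node $z_i$, where $z_1,\dots,z_n$ are independent and uniform on $[m]$. The losses are arbitrary and are fixed before this allocation is drawn.

We use a black-box model. Observations are opaque objects, and the pair $(i,j)$ becomes \emph{accessible} once some node has held both $i$ and $j$. A \emph{protocol} knows the allocation and the entire function $f_{ij}$ for each accessible pair, and has no other information on the losses. It may be randomized, may compute without limit, and may share what it knows among all nodes. It may also send copies of observations between nodes, adaptively. An observation that is sent at least once is a \emph{traveler}. The protocol has \emph{budget} $K$ if, over the whole run, each node holds at most $K$ distinct travelers, including its own.

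With budget $0$, only the \emph{local} pairs, those with $z_i=z_j$, are accessible. A gossip algorithm in which each node takes part in at most $K/2$ swaps has budget $K$, on any graph. So does a protocol that publishes $K$ observations to all nodes. The minimax error is
\[
\cE_K=\sup_{d\ge1}\ \inf_{\text{protocols of budget }K}\ \sup_{(f_{ij})}\ \E\big[R(\theta_{\rm out})-\min R\big],
\]
where the expectation is over the allocation and the randomness of the protocol.

\subsection{Evaluation from Local Pairs}

Define the weights
\[
W_{ii}=1,\qquad W_{ij}=m\,\mathbb I_{\{z_i=z_j\}}\quad(i\ne j).
\]
For $i\neq j$ we have $0\le W_{ij}\le n/k$ and $\E[W_{ij}\mid z_i]=1$. The variables $W_{ij}-1$, $i<j$, are therefore centered and uncorrelated, with variance at most $n/k$. For any fixed vectors $v_{ij}$ of norm at most $L$, it follows that
\begin{equation}\label{eq:eval}
\E\Big\|\frac1{n^2}\sum_{i,j}(W_{ij}-1)v_{ij}\Big\|^2
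\le\frac1{n^4}\binom n2\frac nk\,(2L)^2\le\frac{2L^2}{nk}.
\end{equation}
The sum $n^{-2}\sum_{i,j}W_{ij}v_{ij}$ splits into one term per node, so ordinary gossip averaging computes it. At any \emph{fixed} $\theta$, the network can thus estimate $F(\theta)-F(0)$, or a subgradient of $F$, at the rate $(nk)^{-1/2}$ without moving an observation. Inequality \eqref{eq:eval} says nothing about a parameter that was itself computed from the local pairs.

\section{Minimax Rates for Pairwise Optimization}\label{sec:main}

We treat budget $0$ in Section~\ref{sec:none}, and positive budgets in Section~\ref{sec:some}.

\subsection{Setting without Data Exchange}\label{sec:none}

Algorithm~\ref{alg:main} replaces each local loss by its Moreau envelope and minimizes the reweighted sum. The objective \eqref{eq:surrogate} is a regularized sum of $m$ convex Lipschitz functions, each known to one node. Each gradient of an envelope takes one proximal step on one loss. Hence $\hth$ can be approximated to any precision on any connected graph by a standard decentralized method, such as distributed dual averaging \citep{duchi2012}. The graph affects only the running time, which we do not study.

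\begin{algorithm}[t]
\caption{Smoothed minimization over local pairs}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A proper closed $\lambda$-strongly convex regularizer $\Psi$.
\STATE Set $\mu=2/(\lambda nk)$.
\STATE For each local pair, let $\varphi_{ij}(\theta)=\min_u\{f_{ij}(u)+\|u-\theta\|^2/(2\mu)\}$.
\STATE \textbf{return}
\begin{equation}\label{eq:surrogate}
\hth=\argmin_\theta\ \frac1{n^2}\sum_{i,j}W_{ij}\varphi_{ij}(\theta)+\Psi(\theta).
\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In every dimension, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\big[(F+\Psi)(\hth)\big]-\min(F+\Psi)\le
\frac{L^2}{\lambda nk}\Big(9+\min\Big\{22\sqrt k,\ \frac{120\beta}{\lambda n}\Big\}\Big).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Any pair becomes local if one of its two observations is moved. We must therefore bound the effect of one move on $\hth$. The usual stability bound is $L/(\lambda n)$. We show that the typical effect is smaller by a factor $\sqrt k$. One cannot simply argue that the $k$ new gradients cancel, because they are taken at $\hth$, which depends on the whole allocation. Instead, we pair the optimality condition of \eqref{eq:surrogate} with the Laplacian of the map $z\mapsto\hth(z)$. Moving an observation outside a given pair contributes a term of favorable sign, by convexity. So does moving both members of the pair together. What remains is a mixed second difference of $\hth$, and the smoothing is just strong enough to absorb it. See Appendix~\ref{app:upper}.
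\end{proof}

The next theorem shows that no protocol does better, in any regime of the parameters.

\begin{theorem}\label{thm:minimax}
Let $n\ge32$ and $2\le m\le n$.
\begin{enumerate}
\item[(i)] If $\psi$ is the indicator of the centered ball of radius $D$, then
\[
\cE_0\asymp\frac{LD}{\sqrt{nk}}+\min\bigg\{\frac{LD}{n^{1/2}k^{1/4}},\ \Big(\frac{\beta L^2D^4}{n^2k}\Big)^{1/3}\bigg\}.
\]
In particular, $\cE_0\asymp LD\,m^{1/4}/n^{3/4}$ when $\beta=\infty$.
\item[(ii)] If $\psi=\frac\lambda2\|\cdot\|^2$, then
\[
\cE_0\asymp\frac{L^2}{\lambda nk}\Big(1+\min\Big\{\sqrt k,\ \frac\beta{\lambda n}\Big\}\Big).
\]
\end{enumerate}
The lower bounds already hold in dimension $d=O(n^2)$.
\end{theorem}

\begin{proof}[Sketch of proof]
Each pair $(i,j)$ reveals a hidden descent direction plus its own noise coordinate $q_{ij}$. To progress in the hidden direction, a protocol must combine local pairs, so its output carries a noise matrix $q$ with the block structure of the allocation. The loss of $(i,j)$ also penalizes the distance between rows $i$ and $j$ of $q$. For a block matrix this distance is zero on local pairs, and their losses give no way to remove the noise. The other pairs pay the penalty. See Appendix~\ref{app:lower}.
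\end{proof}

In part (ii), the factor $L^2/(\lambda nk)$ is the rate that $nk$ independent pairs would give. Local pairs are as good as independent ones as long as the condition number $\beta/\lambda$ is $O(n)$. The error then grows linearly with the condition number, until it has lost a factor $\sqrt k$. In part (i), the error is $o(LD/\sqrt n)$ whenever $k\to\infty$. Keeping data local thus costs less than the usual statistical error, in every dimension.

\begin{remark}\label{rem:graph}
Theorem~\ref{thm:upper} also covers sharing between neighbors. On a $\delta$-regular graph with adjacency matrix $A$, take $W_{ij}=(m/\delta)A_{z_iz_j}$ for $i\ne j$. The proof in Appendix~\ref{app:upper} then applies with $k\delta$ in place of $k$. With one observation per node on average, a single exchange with each neighbor gives error $O(LD\,n^{-1/2}\delta^{-1/4})$, whatever the spectral gap.
\end{remark}

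\subsection{Setting with Data Exchange}\label{sec:some}

One might hope that a few travelers would reveal what the local pairs miss. The following result rules this out.

\begin{theorem}\label{thm:budget}
Let $\psi$ be the indicator of the centered ball of radius $D$, and let $\beta=\infty$. For $1\le K\le k/40$,
\[
\cE_K\ge LD\Big(\frac1{400\,n^{1/2}(kK)^{1/4}}-\frac1n\Big).
\]
Consequently, for any $A>0$, a budget $K\geq 1$ with $\cE_K\le A\,LD/\sqrt{nk}$ satisfies $K\ge k/(400(A+1))^4$.
\end{theorem}

The required budget is sharp up to a doubly logarithmic factor, in the sense of the expected load per node. A \emph{reshuffle} sends every observation to an independent uniform node, so that each node sends and receives at most $k$ observations on average.

\begin{proposition}\label{prop:reshuffle}
Suppose that $R$ has a minimizer of norm at most $D$. For every $M\ge1$, there is a protocol with $M-1$ reshuffles whose expected error is at most
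\[
\frac{12\,LD}{\sqrt{nk}}\ k^{2^{-M-1}}.
\]
In particular, $\lceil\log_2\log_2(2k)\rceil$ reshuffles give error at most $24LD/\sqrt{nk}$.
\end{proposition}

Both results are proved in Appendix~\ref{app:exchange}. They separate the problem of \citet{colin2015} from that of \citet{colin2016}. At accuracy $(nk)^{-1/2}$, evaluation needs no swap, while optimization forces some node to perform $\Omega(k)$ swaps. This is true even on the complete graph, and even if the swaps are chosen adaptively.

\begin{remark}
The lower bounds are worst-case statements in the black-box model. Losses with a known structure can be easier. For example, if a loss depends on each observation only through a scalar score, nodes can exchange scores instead of observations \citep{guo2023}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax error of convex pairwise optimization when randomly allocated observations never leave their nodes. The rate $m^{1/4}/n^{3/4}$ shows that local pairs are worth more than classical stability suggests, and less than their variance suggests. Recovering the difference takes an exchange comparable to the size of a local sample. Two questions remain open. We have no upper bound matching Theorem~\ref{thm:budget} for $1\ll K\ll k$, and we do not know whether a constant number of reshuffles can replace $\log\log k$.

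\appendix

\section{Outline of the Supplementary Material}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and the upper bounds of Theorem~\ref{thm:minimax}. Appendix~\ref{app:lower} proves the matching lower bounds. Appendix~\ref{app:exchange} proves Theorem~\ref{thm:budget} and Proposition~\ref{prop:reshuffle}.

\section{Upper Bound without Data Exchange}\label{app:upper}

In this section we only assume that $W_{ii}=1$ and that $W_{ij}=w(z_i,z_j)$ for $i\ne j$, where $w$ is symmetric, $0\le w\le n/k$ with $k\ge1$, and every row of $w$ has average $1$. These properties imply \eqref{eq:eval} and cover Remark~\ref{rem:graph}. The letter $e=(i,j)$ ranges over ordered pairs with $i\ne j$.

We use standard facts on the Moreau envelope $\varphi$ of a convex $L$-Lipschitz function $f$ \citep{bauschke2017}. It is convex, differentiable and $L$-Lipschitz, it is $\beta$-smooth if $f$ is, and $f-\mu L^2/2\le\varphi\le f$. Moreover,
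\begin{equation}\label{eq:coco}
\ip{\nabla\varphi(\theta)-\nabla\varphi(\theta')}{\theta-\theta'}\ge\mu\|\nabla\varphi(\theta)-\nabla\varphi(\theta')\|^2.
\end{equation}
We absorb the diagonal terms into the $\lambda$-strongly convex function $\Psi_0=\Psi+n^{-2}\sum_i\varphi_{ii}$.

\subsection{Total Influence of the Allocation}

For a vector-valued function $u$ of $z$, let $\E_lu$ be its average over $z_l$. Set $\Delta_l=\mathrm{Id}-\E_l$ and $\cN=\sum_l\Delta_l$. The $\Delta_l$ are commuting orthogonal projections. This gives the orthogonal decomposition $u=\sum_{A\subseteq[n]}u_A$, where $\Delta_lu_A=\mathbb I_{\{l\in A\}}u_A$ \citep[Chapter~8]{odonnell2014}. If primes denote values after resampling $z_l$, then
\begin{equation}\label{eq:resample}
\E\ip{v}{\Delta_lu}=\tfrac12\,\E\ip{v-v'}{u-u'}.
\end{equation}
The total influence of the allocation on $\hth$ is
\[
\cI=\sum_l\E\|\Delta_l\hth\|^2=\sum_A|A|\,\E\|\hth_A\|^2 .
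\]

\begin{lemma}\label{lem:influence}
We have $\cI\le4L^2/(\lambda^2nk)$.
\end{lemma}

\begin{proof}
Let $g_e=\nabla\varphi_e(\hth)$. By optimality, there is $\xi=\xi(z)\in\partial\Psi_0(\hth)$ with $\xi+n^{-2}\sum_eW_eg_e=0$. Write $\E^e[\,\cdot\,]=\E[W_e\,\cdot\,]$, which is the expectation under a probability measure. Taking the inner product with $\cN\hth$ gives
\begin{equation}\label{eq:paired}
0=\E\ip{\xi}{\cN\hth}+\frac1{n^2}\sum_e\E^e\ip{g_e}{\cN\hth}.
\end{equation}
By \eqref{eq:resample} and strong convexity, the first term is at least $\lambda\cI$.

Fix $e=(i,j)$. Under $\E^e$, the block $(z_i,z_j)$ has uniform marginals, and the other labels are uniform, mutually independent and independent of this block. Let $\Pi_e$ denote averaging over the block under $\E^e$, and set
\[
\cN_e=\sum_{l\ne i,j}\Delta_l,\qquad h_e=\Delta_i\Delta_j\hth .
\]
Consider the decomposition $\hth=\E_i\E_j\hth+\Delta_i\E_j\hth+\E_i\Delta_j\hth+h_e$. Each of the two middle terms depends on only one of $z_i,z_j$ and is centered in it, so $\Pi_e$ annihilates both. Hence $\Pi_e\hth=\E_i\E_j\hth+\Pi_eh_e$. Since $\Delta_i+\Delta_j=\mathrm{Id}-\E_i\E_j+\Delta_i\Delta_j$, we obtain
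\begin{equation}\label{eq:split}
\cN\hth=\cN_e\hth+(\hth-\Pi_e\hth)+(\mathrm{Id}+\Pi_e)h_e .
\end{equation}
Identity \eqref{eq:resample} holds under $\E^e$ for each $l\ne i,j$, and also for the block, with $\mathrm{Id}-\Pi_e$ in place of $\Delta_l$. Together with \eqref{eq:coco}, it gives
\[
\E^e\ip{g_e}{\cN_e\hth}\ge\mu J_e,\qquad
\E^e\ip{g_e}{\hth-\Pi_e\hth}\ge0,\qquad
\text{where }J_e=\E^e\ip{g_e}{\cN_eg_e}.
\]
We turn to the last term of \eqref{eq:split}. Let $\tilde h_e=(\mathrm{Id}+\cN_e)^{-1/2}h_e$. Under $\E^e$, the operator $\cN_e$ is positive semidefinite and commutes with the orthogonal projection $\Pi_e$. By the Cauchy--Schwarz inequality, $\|g_e\|\le L$ and $W_e\le n/k$,
\[
\big|\E^e\ip{g_e}{(\mathrm{Id}+\Pi_e)h_e}\big|
\le2\,(L^2+J_e)^{1/2}\big(\E^e\|\tilde h_e\|^2\big)^{1/2}
\le\mu(L^2+J_e)+\frac n{\mu k}\,\E\|\tilde h_e\|^2 .
\]
When the three contributions are added, the terms $\mu J_e$ cancel. Furthermore, $h_e=\sum_{A\ni i,j}\hth_A$, and $\mathrm{Id}+\cN_e$ multiplies each such component by $|A|-1$. Therefore
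\[
\sum_e\E\|\tilde h_e\|^2=\sum_{|A|\ge2}\frac{|A|(|A|-1)}{|A|-1}\,\E\|\hth_A\|^2\le\cI .
\]
Substituting in \eqref{eq:paired} yields $\lambda\cI\le\mu L^2+\cI/(\mu nk)$. Since $\mu=2/(\lambda nk)$, the last term equals $\lambda\cI/2$, and the claim follows.
\end{proof}

For $e=(i,j)$, let $\hth^e$ be the value of $\hth$ after $z_i$ is redrawn from the distribution $w(\cdot,z_j)/m$. For the local weights, this moves $i$ to the node of $j$. The law of $\hth^e$ is that of $\hth$ under $\E^e$.

\begin{lemma}\label{lem:move}
We have $n^{-2}\sum_e\E\|\hth-\hth^e\|^2\le120L^2/(\lambda^2n^2k)$.
\end{lemma}

\begin{proof}
Redrawing $z_i$ does not change $\E_i\hth$, so
$\E\|\hth-\hth^e\|^2\le2\E\|\Delta_i\hth\|^2+2\E^e\|\Delta_i\hth\|^2$.
Let $\omega_i=n^{-1}\sum_{j\ne i}W_{ij}$. Summing over $e$ and using $\omega_i\le2+(\omega_i-2)_+$, we get
\begin{equation}\label{eq:movesum}
\frac1{n^2}\sum_e\E\|\hth-\hth^e\|^2\le\frac{6\,\cI}n+\frac2n\sum_i\E\big[(\omega_i-2)_+\|\Delta_i\hth\|^2\big].
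\end{equation}
Resampling $z_i$ changes the objective \eqref{eq:surrogate} by a function with Lipschitz constant at most $2L(\omega_i+\omega_i')/n$. The minimizer moves by at most this constant divided by $\lambda$. Since $\E_i\omega_i\le1$, it follows that
\[
\|\Delta_i\hth\|\le2L(\omega_i+1)/(\lambda n).
\]
Given $z_i$, the variable $\omega_i$ is a sum of independent variables in $[0,1/k]$ with total mean at most $1$. Its fourth central moment is thus at most $3/k^2+1/k^3\le4/k^2$. Also, $(\omega-2)_+(\omega+1)^2\le3(\omega-1)_+^4$. Each expectation in the last sum of \eqref{eq:movesum} is therefore at most $48L^2/(\lambda nk)^2$. Lemma~\ref{lem:influence} and $k\ge1$ give the constant $24+96=120$.
\end{proof}

\subsection{Error on the Accessible Pairs}

Let $p$ minimize $\Phi=\Psi_0+n^{-2}\sum_e\varphi_e$. Choose $v_e\in\partial\varphi_e(p)$ such that $v_0=-n^{-2}\sum_ev_e$ belongs to $\partial\Psi_0(p)$, and define
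\[
B_e(\theta)=\varphi_e(\theta)-\varphi_e(p)-\ip{v_e}{\theta-p},\qquad
B_0(\theta)=\Psi_0(\theta)-\Psi_0(p)-\ip{v_0}{\theta-p}.
\]
Then $B_e\ge0$, $B_0(\theta)\ge\frac\lambda2\|\theta-p\|^2$, and
\begin{equation}\label{eq:bregman}
\Phi(\theta)-\Phi(p)=B_0(\theta)+\frac1{n^2}\sum_eB_e(\theta).
\end{equation}

\begin{lemma}\label{lem:insample}
Let $X=B_0(\hth)+n^{-2}\sum_eW_eB_e(\hth)$. Then
\[
\E X\le\frac{4L^2}{\lambda nk},\qquad \E\|\hth-p\|^2\le\frac{8L^2}{\lambda^2nk}.
\]
The same bounds hold without smoothing, that is, with $\varphi_{ij}=f_{ij}$.
\end{lemma}

\begin{proof}
Let $\eta=n^{-2}\sum_e(W_e-1)v_e$. The objective \eqref{eq:surrogate} at $\hth$, minus its value at $p$, equals $X+\ip\eta{\hth-p}$ and is nonpositive. Hence $X\le\|\eta\|\|\hth-p\|\le\|\eta\|\sqrt{2X/\lambda}$, so $X\le2\|\eta\|^2/\lambda$. The vectors $v_e$ do not depend on $z$, and \eqref{eq:eval} gives both bounds. Smoothness was not used.
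\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each $B_e$ is $2L$-Lipschitz. If $\beta<\infty$, it is also nonnegative and $\beta$-smooth, so $\|\nabla B_e\|^2\le2\beta B_e$. These two facts give, respectively,
\[
B_e(\hth)\le B_e(\hth^e)+2L\|\hth-\hth^e\|,\qquad
B_e(\hth)\le2B_e(\hth^e)+\beta\|\hth-\hth^e\|^2 .
\]
We have $\E B_e(\hth^e)=\E[W_eB_e(\hth)]$. By \eqref{eq:bregman}, Lemma~\ref{lem:move} and the Cauchy--Schwarz inequality,
\[
\E\Phi(\hth)-\Phi(p)\le2\,\E X+\min\Big\{\frac{22L^2}{\lambda n\sqrt k},\ \frac{120\beta L^2}{\lambda^2n^2k}\Big\}.
\]
Finally, $\Phi\le F+\Psi\le\Phi+L^2/(\lambda nk)$ by the choice of $\mu$. Lemma~\ref{lem:insample} completes the proof.
\end{proof}

For Theorem~\ref{thm:minimax}(ii), take $\Psi=\psi$. For part (i), let $\varepsilon$ be the stated rate, and take $\Psi=\psi+\frac\lambda2\|\cdot\|^2$ with $\lambda=\varepsilon/D^2$. The error is at most
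\[
\frac\varepsilon2+\frac{9L^2D^2}{\varepsilon nk}+\min\Big\{\frac{22L^2D^2}{\varepsilon n\sqrt k},\ \frac{120\beta L^2D^4}{\varepsilon^2n^2k}\Big\}\le130\,\varepsilon .
\]

\section{Lower Bound without Data Exchange}\label{app:lower}

\subsection{Hidden Directions}

Let $\cC$ be a Euclidean space of dimension $P$. For each pair, let $g_{ij}$ be a convex function on $\cC$ that depends on $c$ only through a linear image $A_{ij}c$. Draw a uniformly random linear isometry $U:\cC\to\R^d$, with $d>P$, and set
\[
f_{ij}(\theta)=g_{ij}(U^\top\theta).
\]
A lower bound on the error averaged over $U$ is a lower bound on the worst-case error. The \emph{record} of a run lists, for each node, the set of observations that it has held.

\begin{lemma}\label{lem:hidden}
Fix the allocation. Suppose that each possible record is assigned a vector $\kappa\in\cC$, with $\|\kappa\|^2\le S$, such that $A_{ij}\kappa=0$ for all pairs accessible under that record. If $d\ge P+1024S$, then the output $\theta$ of any protocol satisfies
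\[
|\ip\kappa{U^\top\theta}|\le\|\theta\|/16
\]
with probability at least $3/4$.
\end{lemma}

\begin{proof}
Fix the random choices of the protocol and one of the finitely many records. Let $V$ be the sum of the ranges of $A_{ij}^\top$ over the pairs accessible under that record. The losses of these pairs depend on $U$ only through its restriction to $V$. If two isometries agree on $V$ and the first produces this record, then the two runs are identical, by induction on the steps. The restriction of $U$ to $V$ therefore determines whether the record occurs, and determines the output when it does.

We have $\kappa\perp V$. Given the restriction, $U\kappa$ is uniform on the sphere of radius $\|\kappa\|$ in $(UV)^\perp$, a space of dimension at least $d-P$. The conditional expectation of $\ip{U\kappa}\theta^2$ is thus at most $S\|\theta\|^2/(d-P)$. Apply Markov's inequality and sum over records.
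\end{proof}

Let $k_v$ be the number of observations that start at node $v$. Call the allocation \emph{regular} if $\sum_v(k_v-k)^2\le2n$. By Markov's inequality, this has probability at least $1/2$. Call node $v$ \emph{heavy} if $k_v>2k$. For a regular allocation and $n\ge32$,
\begin{equation}\label{eq:regular}
\max_vk_v\le\frac{3n}4,\qquad\sum_vk_v^2\le3nk,\qquad\sum_{v\text{ heavy}}k_v^2\le8n .
\end{equation}
Indeed, $k_v\le n/2+\sqrt{2n}$, $\sum_vk_v^2=nk+\sum_v(k_v-k)^2$, and $k_v<2(k_v-k)$ at heavy nodes.

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:minimax}}

By rescaling, we may assume that $L=3$, and that $D=1$ in part (i).

\paragraph{The instance.}
Let $\cC$ consist of the pairs $c=(c_0,q)$, where $c_0\in\R$ and $q$ is an $n\times n$ matrix whose rows $q_i$ sum to the zero vector. Let $b=\beta/2$, and let $H$ be the Huber function: $H(t)=bt^2/2$ for $t\le1/b$, and $H(t)=t-1/(2b)$ otherwise. If $b=\infty$, let $H(t)=t$. On $[0,\infty)$, the function $H$ is convex and nondecreasing, and $H(t)\ge\frac12\min\{t,bt^2\}$. For a parameter $0<a\le1/(24\sqrt n)$, set
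\[
g_{ij}(c)=-(ac_0+q_{ij})+H(\|q_i-q_j\|),\qquad A_{ij}c=(ac_0+q_{ij},\,q_i-q_j).
\]
These functions are convex, $3$-Lipschitz and $\beta$-smooth. Write $c=U^\top\theta$ and $\rho=n^{-1}\sum_i\|q_i\|$. Since $\sum_jq_j=0$, Jensen's inequality gives
\begin{equation}\label{eq:pop}
F(\theta)\ge-ac_0+H(\rho),
\end{equation}
with equality when $q=0$.

\paragraph{The hidden vector.}
For a regular allocation, define the matrix $\Gamma$ by
\[
\Gamma_{il}=1\ \text{ if }z_i=z_l,\qquad
\Gamma_{il}=-\frac{k_{z_l}}{n-k_{z_l}}\ \text{ otherwise.}
\]
Its rows sum to zero. For a local pair, $\Gamma_{ij}=1$ and $\Gamma_i=\Gamma_j$. Hence $\kappa=(1,-a\Gamma)$ lies in $\cC$, and $A_{ij}\kappa=0$ for every local pair.

By \eqref{eq:regular}, the squares of the negative entries of any row sum to at most $16n^{-2}\sum_vk_v^3\le36k$. It follows that $\|\kappa\|^2\le1+39a^2nk\le n$ and
\[
\|\Gamma_i\|\le8\sqrt k+\sqrt{k_{z_i}}\ \mathbb I_{\{z_i\text{ heavy}\}} .
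\]
Take $d=P+1024n=O(n^2)$. With probability at least $1/4$, the allocation is regular and the conclusion of Lemma~\ref{lem:hidden} holds. We have $c_0=\ip\kappa c+a\sum_i\ip{\Gamma_i}{q_i}$. On this event, applying the Cauchy--Schwarz inequality to the heavy rows, the output satisfies
\begin{equation}\label{eq:key}
c_0\le\frac{\|\theta\|}{16}+8an\sqrt k\,\rho+a\sqrt{8n}\,\|q\|
\le\frac{\|\theta\|}{16}+\frac{\|q\|}8+8an\sqrt k\,\rho .
\end{equation}
The error is always nonnegative, so it suffices to bound it from below on this event.

\paragraph{Part (i).}
We may assume that $\|\theta\|\le1$. By \eqref{eq:pop}, the error is at least $a(1-c_0)+H(\rho)$. If $c_0\le1/2$, it is at least $a/2$. Otherwise \eqref{eq:key} gives
\[
\rho>\rho_0:=\frac1{32\,an\sqrt k}.
\]
For $a=1/(32\sqrt{nk})$, this second case is impossible, because $\rho\le\|q\|/\sqrt n\le1/\sqrt n$. For
\[
a=\frac1{24}\min\Big\{\frac1{n^{1/2}k^{1/4}},\ \Big(\frac b{n^2k}\Big)^{1/3}\Big\},
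\]
we have $\rho_0\ge a$ and $b\rho_0^2\ge a$, so the second case gives $H(\rho)\ge a/2$. With either choice of $a$, the expected error is at least $a/8$. The larger of the two choices proves the claim.

\paragraph{Part (ii).}
Take $a=1/(24\sqrt n)$, $r=a/\lambda$ and $\theta^*=U(r,0)$. By \eqref{eq:pop},
\[
R(\theta)-R(\theta^*)\ge\frac\lambda2\|\theta-\theta^*\|^2+H(\rho).
\]
If $\|\theta-\theta^*\|\ge r/2$, the error is at least $a^2/(8\lambda)\gtrsim1/(\lambda n)$, which is at least of the claimed order. Otherwise $c_0\ge r/2$, $\|\theta\|\le2r$ and $\|q\|\le r$. Then \eqref{eq:key} gives $\rho\ge1/(32\lambda n\sqrt k)$. Since $\|\theta-\theta^*\|^2\ge\|q\|^2\ge n\rho^2$, the error is at least
\[
\frac{\lambda n\rho^2}2+H(\rho)\gtrsim\frac1{\lambda nk}+\min\Big\{\frac1{\lambda n\sqrt k},\ \frac\beta{\lambda^2n^2k}\Big\}.
\]
This completes the proof of Theorem~\ref{thm:minimax}. \qed

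\section{Setting with Data Exchange}\label{app:exchange}

\subsection{Proof of Theorem~\ref{thm:budget}}

In the previous instance, a traveler would reveal the difference between the noise rows of two nodes. We now mask this difference by further noise, which has the same block structure and is penalized in the same way. By rescaling, assume that $L=5$ and $D=1$. Set
\[
a=\frac1{10\,n^{1/2}(kK)^{1/4}},\qquad\alpha=\frac1{4\sqrt K},
\]
and fix an integer $h\ge1$ with $12a\sqrt{nk}\,2^{-h}\le1/8$.

\paragraph{The instance.}
An element $c\in\cC$ consists of a scalar $c_0$, a matrix $p\in\R^{n\times n}$, and one matrix $q_\sigma\in\R^{n\times n}$ for each word $\sigma$ of length at most $h$ over the alphabet $[n]$, including the empty word $\emptyset$. The rows $q_\sigma(j)$ of each $q_\sigma$ are required to sum to zero. Writing $\sigma i$ for concatenation, let
\[
Q(j)=\big(q_\sigma(j)\big)_{|\sigma|<h},\qquad Q_i(j)=\big(q_{\sigma i}(j)\big)_{|\sigma|<h},
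\]
and define
\[
g_{ij}(c)=-\big(ac_0+q_\emptyset(i)_j+p_{ij}\big)+\big\|\alpha\big(Q(i)-Q(j)\big)+Q_i(j)-Q_j(i)\big\| .
\]
The map $A_{ij}$ returns the scalar in the first parentheses and the vector inside the norm. Each $g_{ij}$ is convex and $5$-Lipschitz.

For $\|\theta\|\le1$ and $c=U^\top\theta$, the averages over $(i,j)$ of $|p_{ij}|$ and of $\|Q_i(j)\|$ are each at most $1/n$. The rows of each $q_\sigma$ sum to zero, and $F=-a$ at the unit vector with $c_0=1$. With $\rho=n^{-1}\sum_j\|Q(j)\|$, we therefore have
\begin{equation}\label{eq:pop2}
R(\theta)-\min R\ge a(1-c_0)+\alpha\rho-\frac3n .
\end{equation}

\paragraph{Block arrays.}
Fix a regular allocation and a record of budget $K$. Here $n\ge k\ge40$, so \eqref{eq:regular} applies. Let $I$ be the set of observations that are not travelers and do not start at a heavy node. There are at most $mK\le n/40$ travelers, and at most $8n/(2k)\le n/10$ observations start at heavy nodes. Hence $|I|\ge7n/8$.

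Call a family of vectors $Y=(Y(j))_{j\in[n]}$ a \emph{block array} if it vanishes outside $I$, sums to zero, and takes the same value at any two members of $I$ from the same node. Write $\|Y\|_\infty=\max_j\|Y(j)\|$.

Let $k'_v$ be the number of members of $I$ at node $v$. For $j,l\in I$, set $\Gamma_{jl}=1$ if $z_j=z_l$, and $\Gamma_{jl}=-k'_{z_l}/(|I|-k'_{z_l})$ otherwise. Set all other entries to zero. The rows of $\Gamma$ form a block array. Since $k'_v\le2k$, $|I|-k'_v\ge n/8$ and $k\le n/2$,
\[
\|\Gamma\|_\infty^2\le2k+n(16k/n)^2\le130k,\qquad\text{so}\quad\|\Gamma\|_\infty\le12\sqrt k .
\]

For a traveler $i$, let $I_i$ be the set of members of $I$ whose node has held $i$, and let $\pi_i=|I_i|/|I|$. Each $j\in I$ belongs to at most $K$ of these sets, so $\sum_i\pi_i\le K$. For a block array $Y$, define a block array $T_iY$ as follows.
\begin{itemize}
\item If $\pi_i>1/2$, let $T_iY=Y$.
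\item Otherwise, let $T_iY$ equal $Y$ on $I_i$, the constant $-|I\setminus I_i|^{-1}\sum_{j\in I_i}Y(j)$ on $I\setminus I_i$, and zero outside $I$.
\end{itemize}
In both cases $T_iY=Y$ on $I_i$, and $\|T_iY(j)\|\le\min\{1,2\pi_i\}\|Y\|_\infty$ for $j\notin I_i$. Since $\min\{1,2\pi_i\}^2\le2\pi_i$, for every $j$ we have
\begin{equation}\label{eq:T}
\sum_{i\text{ traveler}}\|T_iY(j)\|^2\le3K\,\|Y\|_\infty^2 .
\end{equation}

\paragraph{The hidden vector.}
Define $\kappa\in\cC$ as follows. Its scalar component is $1$. Its $p$-component equals $-a$ on the accessible pairs that are not in $I\times I$, and zero elsewhere. Its other components are
\[
\kappa_\emptyset=-a\Gamma,\qquad
\kappa_{\sigma i}=\begin{cases}\alpha\,T_i\kappa_\sigma&\text{if $i$ is a traveler,}\\0&\text{otherwise.}\end{cases}
\]
We check that $A_{ij}\kappa=0$ for every accessible pair. If $i,j\in I$, they start at the same node and the scalar part is $a-a\Gamma_{ij}=0$. Otherwise $\Gamma_{ij}=0$, and the $p$-component cancels $a$. The vector part has the components
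\[
\alpha\big(\kappa_\sigma(i)-\kappa_\sigma(j)\big)+\kappa_{\sigma i}(j)-\kappa_{\sigma j}(i),\qquad|\sigma|<h,
\]
and there are three cases.
\begin{itemize}
\item If $i,j\in I$, then $\kappa_\sigma(i)=\kappa_\sigma(j)$ and $\kappa_{\sigma i}=\kappa_{\sigma j}=0$.
\item If $i,j\notin I$, all four terms vanish.
\item If $j\in I$ and $i\notin I$, the two observations met at the node of $j$, which is not heavy. So $i$ is a traveler and $j\in I_i$. The expression equals $-\alpha\kappa_\sigma(j)+\alpha T_i\kappa_\sigma(j)=0$. The case $i\in I$, $j\notin I$ is symmetric.
\end{itemize}

We now bound the size of $\kappa$. Apply \eqref{eq:T} to the arrays $Y_\ell(j)=(\kappa_\sigma(j))_{|\sigma|=\ell}$. Since $3K\alpha^2\le1/4$, induction gives
\[
\|Y_\ell\|_\infty\le12a\sqrt k\,2^{-\ell}.
\]
The components with $|\sigma|=h$ thus have total norm at most $1/8$, and $\|(\kappa_\sigma(j))_{|\sigma|<h}\|\le24a\sqrt k$ for every $j$.

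A node that is not heavy creates at most $2K(2k+K)\le5kK$ accessible pairs outside $I\times I$. A heavy node creates at most $(k_v+K)^2\le2k_v^2$. By \eqref{eq:regular}, there are at most $5nK+16n\le25nK$ such pairs in total. The $p$-component therefore has norm at most $5a\sqrt{nK}=\frac12(K/k)^{1/4}\le1/4$.

\paragraph{Conclusion.}
These bounds hold for all records, so Lemma~\ref{lem:hidden} applies for $d$ large enough. With probability at least $1/4$, the allocation is regular and $\ip\kappa c\le1/16$. Expanding this inner product gives
\[
c_0\le\frac1{16}+\frac18+\frac14+24an\sqrt k\,\rho .
\]
Our parameters satisfy $24a^2n\sqrt k\le\alpha$, so $ac_0\le a/2+\alpha\rho$. By \eqref{eq:pop2}, the expected error is at least $\frac14(a/2-3/n)$. Dividing by $LD=5$ gives the first claim. The second follows from $1/n\le(nk)^{-1/2}$ when $K\le k/40$, and is immediate otherwise. \qed

\subsection{Proof of Proposition~\ref{prop:reshuffle}}

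We combine Theorem~\ref{thm:upper} with the iterative localization technique of \citet{feldman2020}. Assume that $L=D=1$, and set $s=(nk)^{-1/2}$ and $\varepsilon=12s\,k^{2^{-M-1}}$. Starting from $r_0=1$, define
\[
\lambda_t=\frac{2^{-t}\varepsilon}{r_{t-1}^2},\qquad r_t=\frac{3s}{\lambda_t},\qquad t\in[M].
\]
The numbers $u_t=2^{t+2}(3s/\varepsilon)\,r_t$ satisfy $u_t=u_{t-1}^2$ and $u_0=k^{-2^{-M-1}}$. Hence $u_M=k^{-1/2}$, and $s\sqrt k\,r_M\le\varepsilon/24$.

Let $y_0=0$, and let $p_0$ be a minimizer of $R$ with $\|p_0\|\le1$. Phase $t$ uses the $t$-th allocation, which is independent of $y_{t-1}$, and the regularizer
\[
\Psi_t=\psi+\frac{\lambda_t}2\|\cdot-y_{t-1}\|^2 .
\]
Let $p_t$ minimize $F+\Psi_t$. For $t<M$, let $y_t$ minimize $n^{-2}\sum_{i,j}W_{ij}f_{ij}+\Psi_t$. Lemma~\ref{lem:insample}, applied conditionally on $y_{t-1}$, gives $\E\|y_t-p_t\|^2\le r_t^2$. This bound also holds for $t=0$. The output $y_M$ is computed by Algorithm~\ref{alg:main} with $\Psi_M$.

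For every $t\in[M]$,
\[
R(p_t)\le\min(F+\Psi_t)\le R(p_{t-1})+\frac{\lambda_t}2\|p_{t-1}-y_{t-1}\|^2 .
\]
Chaining these inequalities and applying Theorem~\ref{thm:upper} to the last phase, we obtain
\[
\E R(y_M)-\min R\le\sum_{t=1}^M\frac{\lambda_tr_{t-1}^2}2+\frac{31s^2\sqrt k}{\lambda_M}
\le\frac\varepsilon2+11s\sqrt k\,r_M\le\varepsilon .
\]
Finally, $k^{2^{-M-1}}\le2$ as soon as $2^{M+1}\ge\log_2k$. \qed

\end{document}
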